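# Tight Doubly Exponential Bounds for Combinatorial Voter Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, an agent adds bundles of voters to an election to make a preferred alternative win. Bulteau et al. showed that, for anonymous bundles, the problem is fixed-parameter tractable in the number $m$ of alternatives. We determine how far this result can be improved. Consider single-peaked elections in which each bundle consists of the voters within one swap of its leader. Under the Exponential Time Hypothesis (ETH), the optimal dependence on $m$ is $2^{\Theta(2^m/m^{3/2})}$ for the Condorcet rule and $2^{\Theta(2^m/m^2)}$ for the Plurality rule. For the same bundles in unrestricted elections, it is $2^{\Theta(m!)}$ and $2^{\Theta((m-1)!)}$, respectively, under the almost-everywhere form of ETH. Under the same hypotheses, we also find the four optimal exponents for arbitrary anonymous bundles.

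## 1 Introduction

A campaign advertisement mobilizes a whole group of like-minded voters, and different advertisements reach overlapping groups. Bulteau, Chen, Faliszewski, Niedermeier, and Talmon [4] modeled this by giving each unregistered voter a bundle of voters who join the election with her. Most of their variants are hard. However, if bundles depend only on preference orders, the problem is fixed-parameter tractable in the number $m$ of alternatives [4, Theorem 3]. Their integer program has $m!$ variables, which leads to a factor $2^{O(m!\,m\log m)}$ in the running time.

We ask how small this factor can be made, in particular for the two kinds of structure studied in [4]: bundles defined by swap distance, and single-peaked preferences. Under the hypotheses stated in Section 2, the answers are as follows.

- In unrestricted elections, exhaustive search is optimal up to the constant in the exponent, even for bundles of swap radius one.
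- In single-peaked elections, bundles of swap radius one save a factor $m^{3/2}$ in the exponent of exhaustive search, and no more.

The main work is the second lower bound. We show that the swap graph of single-peaked orders contains an induced subdivision of every graph of maximum degree four whose size is at most a small constant times $2^m/m^{3/2}$.

*Related Work.* Bredereck et al. [3] asked for better replacements for integer programs with one variable per voter type. Knop, Koutecký, and Mnich [12] obtained single-exponential algorithms for many bribery problems. Our bounds exclude such an improvement here. Kellerhals et al. [11] extended [4] to destructive control and to deleting voters; their notion of anonymity identifies all voters with the same top choice. We know of no earlier doubly exponential lower bound for the problem of [4]. Its reductions for anonymous bundles use at least linearly many alternatives.

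Proving lower bounds by embedding sparse instances into a host graph follows Marx [14]. The closest embedding results concern minors of the hypercube [2, 8], and we borrow from them the use of spare coordinates as a time axis. In the $n$-cube, the universal size $2^n/n$ falls short of the layer size $2^n/\sqrt n$, whereas in our graph the two agree up to a constant. The slices of our graph are token graphs of paths, whose treewidth was studied for a fixed number of tokens in [6].

## 2 Preliminaries

We write $[z]=\{1,\dots,z\}$, $Q_a$ for the $a$-dimensional hypercube, $P_L$ for the path on $L$ vertices, and $\square$ for the Cartesian product of graphs.

**Elections.** Each voter has a linear order over $m$ alternatives. The Plurality winners are the alternatives ranked first most often. The *margin* of $p$ over $c$ is the number of voters preferring $p$ to $c$ minus the number preferring $c$ to $p$. A Condorcet winner has only positive margins.

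An election is *single-peaked* if the alternatives can be placed on an axis so that every prefix of every voter's order is an interval. Such an axis can be found in polynomial time (see [4]). In a single-peaked election, $p$ is the Condorcet winner exactly if fewer than half of the top choices lie to its left and fewer than half lie to its right.

**Central Problem.** An instance $I$ of $\mathcal R$-C-CC-AV has registered voters $V$, unregistered voters $W$, an alternative $p$, a budget $k$, and a bundle $\kappa(x)\subseteq W$ containing $x$ for each $x\in W$. The question is whether adding the union of at most $k$ bundles makes $p$ a winner under rule $\mathcal R$. Voters are listed individually.

The function $\kappa$ is *anonymous* if the truth of $y\in\kappa(x)$ depends only on the orders of $x$ and $y$. It is *full-$d$* if $y\in\kappa(x)$ holds exactly when these orders differ by at most $d$ swaps of consecutive alternatives. An instance is single-peaked if $V\cup W$ is.

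**Observation 1.** *An anonymous instance with $D$ distinct orders in $W$ is solvable in time $2^D|I|^{O(1)}$. Plurality instances with full-1 bundles are solvable in time $2^{2(m-1)!}|I|^{O(1)}$.*

Indeed, we can try all sets of leaders' orders. In the second case, only leaders who rank $p$ first or second are useful.

**Hypotheses.** ETH states that, for some $\delta>0$, no algorithm solves 3SAT with $\nu$ variables in time $O(2^{\delta\nu})$. *Almost-everywhere ETH* (ae-ETH) states that, for some $\delta>0$, every algorithm needs worst-case time $2^{\delta\nu}$ for all sufficiently large $\nu$. By the Sparsification Lemma [10] and linear-size reductions, both hypotheses carry over to:

- 3SAT with at most $\nu$ clauses;
- 3-Edge-Coloring of cubic graphs with at most $\nu$ vertices [9];
- Dominating Set on graphs with at most $\nu$ vertices and all degrees between one and four.

For the last problem, let each literal occur at most twice [18], and use a triangle per variable and a vertex per clause.

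To exclude time $2^{o(g(m))}|I|^{O(1)}$, each of our reductions takes an instance of size $\nu$ and picks the least $m$ with $\nu\le\gamma g(m)$, where $\gamma>0$ is a small constant. It runs in time $2^{o(\nu)}$, and we may assume that $m$ is large.

If $g(m)=O(g(m-1))$, then $g(m)=O(\nu)$ and ETH suffices. If $g$ grows factorially, then $g(m)=O(\nu)$ is guaranteed only along an infinite sequence of sizes $\nu$, which is why we use ae-ETH. Plain ETH then gives the same lower bound with $g(m)/m$ in place of $g(m)$.

**Our Contributions.** An entry $g$ in Table 1 means that the problem can be solved in time $2^{O(g)}|I|^{O(1)}$ but, under the stated hypothesis, not in time $2^{o(g)}|I|^{O(1)}$.

| Elections | Bundles | Plurality | Condorcet | Hypothesis |
|---|---|---|---|---|
| unrestricted | anonymous | $(m-1)!\log m$ [Thm. 1] | $m!$ [Obs. 1, Thm. 2] | ae-ETH |
| unrestricted | full-1 | $(m-1)!$ [Obs. 1, Thm. 2] | $m!$ [Obs. 1, Thm. 2] | ae-ETH |
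| single-peaked | anonymous | $2^m\log m/\sqrt m$ [Thm. 1] | $2^m$ [Obs. 1, Thm. 5] | ETH |
| single-peaked | full-1 | $2^m/m^2$ [Thms. 3, 5] | $2^m/m^{3/2}$ [Thms. 3, 5] | ETH |

*Table 1: Optimal exponents for C-CC-AV.*

## 3 Unrestricted Elections

### 3.1 Anonymous Bundles

For Plurality, one argument covers both unrestricted and single-peaked elections.

**Theorem 1.** *For anonymous bundles, the optimal exponent of Plurality-C-CC-AV is $\Theta((m-1)!\log m)$ under ae-ETH. For single-peaked elections, it is $\Theta(2^m\log m/\sqrt m)$ under ETH.*

*Proof.* Let $D$ be the number of admissible orders, and let $P$ be the largest number of them with a common top choice. In the two cases,
$$(D,P)=(m!,\,(m-1)!)\qquad\text{and}\qquad (D,P)=\Big(2^{m-1},\tbinom{m-1}{\lfloor (m-1)/2\rfloor}\Big).$$
We show that the optimal exponent is $\Theta(P\log(D/P))$.

In an inclusion-minimal solution, each bundle contains an order with $p$ on top that no other chosen bundle contains. Hence it suffices to try the at most $(eD/P)^P$ sets of at most $P$ orders.

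For the lower bound, let $t=\lfloor\log_7\sqrt{D/P}\rfloor$. Take a 3SAT formula with at most $tP$ clauses, and split it into $k\le P$ groups of at most $t$ clauses. Each group has at most $7^t$ satisfying assignments to its own variables, and we may assume it has at least one.

Let $p$ be the top choice of $P$ orders, and let $w\ne p$ be the top choice of the fewest orders. Divide the orders with other top choices into *packets* of $7^t$ orders with a common top choice, discarding leftovers. For large $m$, there are at least
$$D/(2\cdot7^t)-m\ge(3t+1)P$$
packets, so every variable and every group can receive its own. We create the following unregistered voters, all with distinct orders:

1. For each variable, two *value voters* from its packet. Their bundles are singletons.
2. For each group, one voter who ranks $p$ first.
3. For each satisfying assignment of a group, one *assignment voter* from the group's packet. Her bundle consists of herself, the group's $p$-voter, and the value voters of the assignment.

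Each $p$-voter gets the same bundle as some assignment voter of her group. Since all orders are distinct, $\kappa$ is anonymous.

Suppose $Q$ packets are used, of which $Q_c$ have top choice $c$. Registered voters give $p$ the score $Q$ and each $c\neq p$ the score $Q+k-Q_c$. The budget is $k$.

To catch up with $w$, alternative $p$ needs one assignment bundle from each group. These bundles add at least one voter from every used packet. Thus $p$ wins exactly if they add only one voter from each, that is, if the chosen assignments are consistent. ∎

### 3.2 Bundles of Swap Radius One

With full-1 bundles we cannot choose overlaps freely. We therefore use isolated gadgets that communicate through the digits of the scores, as in the classical reduction to Subset Sum.

**Theorem 2.** *Assume ae-ETH. For full-1 bundles, Plurality-C-CC-AV has no algorithm with running time $2^{o((m-1)!)}|I|^{o(m)}$, and Condorcet-C-CC-AV has none with running time $2^{o(m!)}|I|^{o(m)}$.*

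*Proof.* We reduce from 3-Edge-Coloring. Let $F$ be a cubic graph with $\nu$ vertices and edge set $E$, where $\nu\le\gamma(m-1)!$ for Plurality and $\nu\le\gamma m!$ for Condorcet. Let $q$ be the power of two with $m/32<q\le m/16$. Besides $p$, there are $8q$ alternatives called *counters*. The remaining ones are *fillers*, and one filler is named $w$.

*Counters.* Properly color the vertices of $F$ with four colors, and give each color two pools of $q$ counters. Each vertex $v$ receives counters $a(v)$ and $b(v)$ from the two pools of its color. For an edge $uv$, let $\Gamma(uv)=\{a(u),b(u),a(v),b(v)\}$.

Put $\mu=|E|/q^4$, which is superpolynomial in $m$. Choose the pairs $(a(v),b(v))$ uniformly and 4-wise independently. For a fixed four-element set $\Gamma$, the number of edges $e$ with $\Gamma(e)=\Gamma$ has mean at most $\mu$ and variance at most $5\mu$. By Chebyshev's inequality and a union bound, some choice makes all these numbers at most $2\mu$. We find it by searching a sample space of polynomial size.

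Each counter now belongs to $O(\nu/m)$ vertices. Greedily choose nonnegative integers $j(v)=O(\nu/m)$ that differ for vertices sharing a counter, and set $\omega(v)=2\cdot13^{j(v)}$.

*Frames.* A *frame* for $\Gamma$ is a pair $(\alpha,\beta)$ of sequences that together list the alternatives outside $\Gamma\cup\{p\}$, such that:

- $\alpha$ is empty or ends with a filler;
- $\beta$ starts with a filler and contains $w$;
- $\alpha\beta$ has an even number of inversions with respect to a fixed order.

There are $\Omega((m-4)!)$ frames, and $\Omega((m-5)!)$ of them have empty $\alpha$. For small $\gamma$, each edge $e$ can thus receive its own frame for $\Gamma(e)$. For Plurality, we use only frames with empty $\alpha$.

*Gadgets.* Name the elements of $\Gamma(e)$ by $1,2,3,4$. The orders
$$1234,\ 2134,\ 2314,\ 2341,\ 3241,\ 3421,\ 3412,\ 4312,\ 4132,\ 4123,\ 1423,\ 1243$$
form an induced 12-cycle under swaps. Split them into classes $0,1,2$ by position modulo three. In each class, every counter comes first exactly once.

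For each order $\pi=\pi_1\pi_2\pi_3\pi_4$ of class $i$, we create unregistered voters as follows:

- $M$ voters have the *core order* $\alpha\,p\,\pi_1\pi_2\pi_3\pi_4\,\beta$.
- Let $v$ be the endpoint of $e$ that owns $\pi_1$. The *satellite order* $\alpha\,\pi_1\,p\,\pi_2\pi_3\pi_4\,\beta$ gets $2^i\omega(v)$ voters if $\pi_1=a(v)$, and $(5-2^i)\omega(v)$ voters if $\pi_1=b(v)$.

Here $M$ is the least even number exceeding the total number of satellite voters.

No swap joins two gadgets. In every gadget order, the maximal run of non-fillers around $p$ has length five and has $p$ first or second. A swap across an end of this run destroys that property. A swap outside the run changes the parity of the frame, and a swap inside it preserves the frame.

Let $k=4|E|$. A core voter's bundle contains three core orders, and a satellite voter's bundle contains one. So $k$ bundles cover all core orders exactly if their leaders form one class $i(e)$ in each gadget.

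For such a choice, let $\lambda(c)$ count the added satellite voters with $\pi_1=c$. For each counter $c$, define
$$\operatorname{cap}(c)=7\sum_{v:\,a(v)=c}\omega(v)+8\sum_{v:\,b(v)=c}\omega(v).$$
Both $\lambda$ and $\operatorname{cap}$ sum to $15\sum_v\omega(v)$. Hence $\lambda\le\operatorname{cap}$ holds for all counters only if equality holds for all. Compare the base-13 digits of $\lambda(c)/2$ and $\operatorname{cap}(c)/2$. No carries occur, so equality for all counters means that
$$\sum_{e\ni v}2^{i(e)}=7\quad\text{for every }v.$$
This says precisely that $i$ is a proper edge coloring.

*Registered voters.* It remains to make $p$ win exactly if all core orders are covered and $\lambda\le\operatorname{cap}$.

For Plurality, give $w$ the score $12M|E|$, each counter $c$ the score $12M|E|-\operatorname{cap}(c)$, and all other alternatives zero.

For Condorcet, McGarvey's construction [15] realizes any even margins, using as many voters as the sum of their absolute values. We choose the registered margins of $p$ as follows.

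- Over $w$, the margin is $-12M|E|$. Then $p$ beats $w$ exactly if all core orders are covered.
- Once all core orders are covered, each gadget adds a fixed number of voters. The added margin over a counter $c$ is therefore $K_c-2\lambda(c)$, for an even $K_c$ independent of the chosen classes. We set the registered margin to $2\operatorname{cap}(c)-K_c+2$.
- Over every other filler, the margin is $2|W|$.

In both cases $|I|=2^{O(\nu/m)}$, and the theorem follows. ∎

## 4 Single-Peaked Elections

Let $n=m-1$ and let the axis be $c_0,\dots,c_n$. Read from worst to best, a single-peaked order repeatedly removes the leftmost or the rightmost remaining alternative. Writing 1 for left and 0 for right gives the usual bijection with $\{0,1\}^n$. The top choice of a string $x$ is $c_{|x|}$, where the *weight* $|x|$ is its number of ones.

For $h<n$, let $s_h$ exchange bits $h$ and $h+1$, and let $s_n$ flip the last bit. The graph $G_n$ on $\{0,1\}^n$ joins $x$ to $s_hx$ whenever they differ.

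Put $S_t(x)=x_1+\dots+x_t$, and call $\sum_tS_t(x)$ the *rank* of $x$. Every edge changes the rank by one. A *layer* consists of the strings of one rank, and a *slice* of the strings of one weight.

### 4.1 Algorithms

**Lemma 1.** *The swap distance of two single-peaked orders equals their distance in $G_n$. Any two strings in a layer are linked by steps of distance two within that layer.*

*Proof.* For $i<j$, the order $x$ prefers $c_j$ to $c_i$ exactly if $S_t(x)>i$, where $t=i+n-j+1$. So the swap distance of $x$ and $y$ is $\sum_t|S_t(x)-S_t(y)|$. An edge of $G_n$ changes exactly one $S_t$, by one.

Suppose $S_t(x)>S_t(y)$ for some $t$. Among such $t$, choose one maximizing $2S_t(x)-t$. Then $x_t=1$, and either $t=n$ or $x_{t+1}=0$. Thus $s_t$ lowers the rank of $x$ and moves it closer to $y$. Symmetrically, if some $S_t(x)<S_t(y)$, we can raise the rank and move closer. This proves the first claim. Alternating the two moves proves the second. ∎

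The rank is a subset sum of $[n]$. Among $n$ distinct positive integers, $O(2^n/n^{3/2})$ subsets have any given sum [17], and $O(2^n/n^2)$ have any given sum and size [7]. These bounds limit the size of a layer and of its intersection with a slice.

**Theorem 3.** *For single-peaked elections with full-$d$ bundles, Condorcet-C-CC-AV is solvable in time $2^{O(2^m/m^{3/2})}|I|^{O(1)}$, even if $d$ is part of the input. For each fixed $d$, Plurality-C-CC-AV is solvable in time $2^{O(2^m/m^2)}|I|^{O(1)}$.*

*Proof.* We use distance labels, as in [5], and may assume $d\le m^2$. A set $S$ of leaders' orders defines the labeling $f(x)=\min\{d+1,\operatorname{dist}(x,S)\}$. The added voters are those with label at most $d$. A labeling with values in $\{0,\dots,d+1\}$ arises in this way exactly if:

1. its zeros are orders occurring in $W$;
2. adjacent labels differ by at most one;
3. each $x$ with $1\le f(x)\le d$ has a neighbor labeled $f(x)-1$.

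These conditions involve at most three consecutive layers. We process the layers in order, storing the labels of the last two and the number of zeros so far.

For Condorcet, we also store how many added voters have their top choice left of $p$, at $p$, and right of $p$. By Lemma 1, a layer $R$ has a spanning tree of distance-two steps, and labels change by at most two along each step. So only $(d+2)5^{|R|}$ labelings of $R$ need to be listed.

For Plurality, let $p=c_i$. Only leaders with weight within $d$ of $i$ are useful. We allow only these and restrict $G_n$ to the slices with weight within $2d$ of $i$. Layers now have size $O(2^n/n^2)$. We list all their labelings and store the at most $4d+1$ scores that can change. ∎

### 4.2 Lower Bounds

The matching bounds come from the following theorem, which we prove in Section 4.3.

**Theorem 4.** *There is $\gamma>0$ such that the following holds for large $n$. Let $F$ be a graph with all degrees between one and four and at most $\gamma2^n/n^{3/2}$ vertices. Then $G_n$ contains an induced subdivision of $F$ that avoids the all-zero string and replaces every edge by a path of length $1 \bmod 3$. If $F$ has at most $\gamma2^n/n^2$ vertices, the subdivision can be placed in one slice. It is computable in time $2^{O(2^{0.7n})}$.*

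**Theorem 5.** *Assume ETH. For single-peaked elections with full-1 bundles of size at most five, Condorcet-C-CC-AV cannot be solved in time $2^{o(2^m/m^{3/2})}|I|^{O(1)}$, and Plurality-C-CC-AV cannot be solved in time $2^{o(2^m/m^2)}|I|^{O(1)}$. For single-peaked elections with arbitrary anonymous bundles, Condorcet-C-CC-AV cannot be solved in time $2^{o(2^m)}|I|^{O(1)}$.*

*Proof.* Let $(F,k_0)$ be a Dominating Set instance, and let $U$ be the vertex set of the subdivision from Theorem 4. It is well known that inserting three vertices into an edge raises the domination number by exactly one. So the instance is equivalent to dominating $G_n[U]$ with $k=k_0+(|U|-|V(F)|)/3$ vertices.

Create one unregistered voter for each string in $U$. The full-1 bundles are the closed neighborhoods of $G_n[U]$. Register $|U|$ voters with top choice $c_0$.

For Plurality, place $U$ in one slice and let $p$ be its top choice. For Condorcet, let $p=c_1$ and register one further voter with top choice $p$. In both cases, $p$ wins exactly if all $|U|$ unregistered voters are added.

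For arbitrary anonymous bundles, no subdivision is needed. Give the vertices of $F$ distinct nonzero strings, use closed neighborhoods as bundles, and register voters as above. ∎

### 4.3 Embedding Graphs into the Single-Peaked Domain

We first construct evenly spread random walks. We then turn them into walks of constant congestion, and finally separate those into an induced subdivision.

The *head graph* $\Lambda_\ell$ has vertex set $\{0,1\}^\ell\times[\ell]$. It joins $(x,h)$ to $(x,h\pm1)$ and to $(s_hx,h)$, whenever these are other vertices. Thus a head moves along the string and edits it locally. The maximum degree is three.

**Lemma 2.** *Fix $\varepsilon>0$ and let $\ell$ be large. Let $\Omega$ be $\{0,1\}^\ell$ or a slice with weight within $2\sqrt\ell$ of $\ell/2$. There is a randomized procedure that, given $x,y\in\Omega$, either fails or returns a walk of length $O(\ell^{3/2})$ from $(x,1)$ to $(y,1)$ inside $\Omega\times[\ell]$. For independent uniform endpoints, it fails with probability at most $\varepsilon$, and each vertex lies on a returned walk with probability $O(\sqrt\ell/|\Omega|)$.*

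*Proof.* Let $X,Y$ be the random endpoints. Halve $[\ell]$ recursively until the intervals have length at most $\sqrt\ell$. Call a string *balanced* if each leaf interval contains at least one third zeros and one third ones. By Hoeffding's inequality, the unbalanced fraction of $\Omega$ is $e^{-\Omega(\sqrt\ell)}$.

We transform $X$ into $Y$, treating the intervals in depth-first order. We maintain a partition of $[\ell]$ with this invariant: the current string and $Y$ have the same weight on each part, and given these weights, they are independent and uniform. In particular, the current string is uniform in $\Omega$ between treatments. First suppose $\Omega$ is a slice, so that the invariant holds for the partition $\{[\ell]\}$.

*An inner interval $J=J_1\cup J_2$.* Let $A$ and $B$ be the weights of the current string and of $Y$ on $J_1$. If $A<B$, exchange a uniformly random zero in $J_1$ with a uniformly random one in $J_2$, and repeat until the weight is $B$. If $A>B$, do the reverse. By symmetry, after each exchange the string is uniform given its weights on the refined partition, even conditionally on $A$ and $Y$. This restores the invariant.

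Given the old weights, $A$ and $B$ are independent with the same hypergeometric law. This law is log-concave and has variance at most $|J|$. By Chebyshev's inequality, its mode has probability $\Omega(|J|^{-1/2})$. By log-concavity, $\Pr[A\ge a]/\Pr[A=a]$ is nonincreasing in $a$, and $\Pr[A\le a]/\Pr[A=a]$ is nondecreasing. Comparing with the mode gives
$$\Pr[a\text{ lies between }A\text{ and }B]\le2\min\{\Pr[A\le a],\Pr[A\ge a]\}=O(\sqrt{|J|})\Pr[A=a].$$
Hence each $x\in\Omega$ starts an exchange with probability $O(\sqrt{|J|}/|\Omega|)$. If $x$ is balanced, each pair of positions is then chosen with probability $O(|J|^{-2})$.

The head performs an exchange by one sweep across $J$ and back, in a way that depends only on the pair of positions. Each $s_h$ is a bijection, so the pair, the step number, and the current string determine $x$. Summing over pairs, exchanges that start at balanced strings visit a vertex $(v,h)$ with $h\in J$ an expected $O(\sqrt{|J|}/|\Omega|)$ times.

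*A leaf $J$.* Choose uniformly a permutation of $J$ that makes the current string agree with $Y$ on $J$. By the invariant, this permutation is independent of the current string. Execute it with at most $|J|$ sweeps. Given the permutation, the string is uniform at every step. So each $(v,h)$ with $h\in J$ is visited an expected $O(|J|/|\Omega|)=O(\sqrt\ell/|\Omega|)$ times. Then replace $J$ by singletons in the partition.

*Total.* Moving the head between the two children of an interval adds $O(1/|\Omega|)$ expected visits per vertex. The intervals containing $h$ shrink geometrically. Excluding exchanges that start at unbalanced strings, each vertex therefore receives $O(\sqrt\ell/|\Omega|)$ visits in expectation, and the expected number of steps is $O(\ell^{3/2})$.

We fail if some exchange starts at an unbalanced string, which has probability $o(1)$. We also fail if the walk is longer than $K\ell^{3/2}$. By Markov's inequality, a large constant $K$ keeps the failure probability below $\varepsilon$.

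If $\Omega=\{0,1\}^\ell$, we first equalize the total weights by flipping random zeros or random ones. The head carries the chosen bit to the end, flips it, and carries it back. The analysis of an inner interval applies, with binomial laws and with single positions in place of pairs. ∎

From now on, $r$ is large and even, and $L=\lceil r^{3/2}\rceil$. A string of length $r$ is *central* if its weight is within $\sqrt r$ of $r/2$.

**Lemma 3.** *Every slice of central strings in $G_r$ has an induced subgraph that contains a constant fraction of the slice and whose components are grids $P_{2r}\square P_L$.*

*Proof.* The cube $Q_a$ has an induced path on $\Omega(2^a)$ vertices [1]. Taking a product of two cubes, some $Q_s$ with $2^s=O(rL)$ contains an induced $P_{2r}\square P_L$.

Split the positions into consecutive pairs, with weights $w_1,\dots,w_{r/2}$. The strings with given pair weights induce a hypercube whose dimension is the number of indices with $w_j=1$. All but an exponentially small fraction of the slice lies in such cubes of dimension at least $r/8$.

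An edge between two cubes changes the parity of $\sum_jjw_j$. Keep the parity class of large cubes that contains more strings. Divide each kept cube into copies of $Q_s$ by fixing its other coordinates, and retain the copies whose fixed coordinates have even sum. The retained copies are pairwise nonadjacent. Take one grid in each. ∎

We call these grids *plates*. A plate $\tau$ has vertices $\tau(h,t)$ with $h\in[2r]$ and $t\in[L]$. Fixing $h$ gives a *track*.

Write a string of length $3r$ as three blocks $x_1x_2x_3$ of length $r$. For each plate $\tau$, we define two graphs of bounded degree.

- $A_\tau$ is the head graph on the blocks $x_1x_2$, without the edges that flip the last bit, and with extra edges that move $x_1$ along a track. The map $((x_1x_2,h),t)\mapsto x_1x_2\,\tau(h,t)$ embeds $A_\tau\square P_L$ into $G_{3r}$.
- $B_\tau$ is the head graph on $x_2x_3$, with extra edges that move $x_3$ along a track. The map $((x_2x_3,h),t)\mapsto\tau(h,t)\,x_2x_3$ embeds $B_\tau\square P_L$ into $G_{3r}$.

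Let $H$ be the union of all these images. It has two kinds of edges. A *plate edge* moves an outer block within its plate. A *head edge* edits two blocks at a position determined by the remaining, *controlling*, block. In particular, $H$ has bounded degree.

**Lemma 4.** *The edges of $H$ can be partitioned into $O(1)$ induced matchings of $G_{3r}$.*

*Proof.* For a block $z$, let $\chi(z)$ consist of the parity of its weight and the parity of the sum of the positions of its ones. Any edge of $G_{3r}$ that changes a block changes its value of $\chi$.

Orient each head edge so that the first bit it changes goes from 0 to 1. Orient plate edges arbitrarily. Classify the edges by their kind, by which block moves or controls, and by the values of $\chi$ on all blocks of both endpoints. Two edges *conflict* if they have equal or adjacent endpoints. By greedy coloring, it suffices to show that each edge conflicts with $O(1)$ edges of its class.

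For two plate edges of one class, equal or adjacent endpoints agree on the two stationary blocks and have the same weight parity on the moving block. By Lemma 3, they are equal or joined by a plate edge. This leaves $O(1)$ conflicts.

Two conflicting head edges $x\to y$ and $x'\to y'$ of one class have the same controlling block. So they apply the same operation $s_i$. The strings $x,x'$ are distinct and, having equal values of $\chi$, nonadjacent. The same holds for $y,y'$. Hence $y'$ is a neighbor of $x$, or $x'$ is a neighbor of $y$, that differs from it in bit $i$. A string has at most two such neighbors. ∎

**Lemma 5.** *Let $\mathcal A$ be $\{0,1\}^{3r}$ or its slice of weight $3r/2$. Let $F$ have maximum degree four and at most $\gamma'|\mathcal A|/L$ vertices, for a small constant $\gamma'>0$. In time $2^{O(rL4^r)}$, we can map the vertices of $F$ injectively into $\mathcal A$, and its edges to connecting walks in $H[\mathcal A]$, so that every string is visited $O(1)$ times.*

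*Proof.* Let $T\subseteq\mathcal A$ consist of the strings whose blocks are central and whose outer blocks lie on plates. By Lemma 3, $|T|=\Theta(|\mathcal A|)$.

A *cell* is the product of a track, a single middle block, and a track. It has $L^2$ strings. Its $L$ *ports* are the strings whose outer blocks have the same coordinate $t$. The set $T$ is a disjoint union of cells.

*Step 1: A random route.* Draw $X,Y\in T$ independently and uniformly. Draw a block $Z_2$ uniformly among those of weight $|X_1|+|X_2|-|Y_1|$, and put $Z=Y_1Z_2X_3$. The *route* from $X$ to $Y$ consists of two *legs*, each drawn by Lemma 2.

- The first leg leads from $X_1X_2$ to $Y_1Z_2$ in $A_\tau$, where $\tau$ contains $X_3$. Here $\Omega$ is the common slice of the endpoints.
- The second leads from $Z_2X_3$ to $Y_2Y_3$ in $B_\tau$, where $\tau$ contains $Y_1$. Here $\Omega$ is the common slice if $\mathcal A$ is a slice, and $\{0,1\}^{2r}$ otherwise.

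We claim that for either leg, every plate $\tau$, and all $u,v\in\Omega$,
$$\Pr[\text{the leg has plate }\tau\text{ and endpoints }u,v]=O\!\left(\frac{|\tau||\Omega|}{|T|}\right)\cdot\frac1{|\Omega|^2}.\tag{1}$$

A block of $X$ or $Y$ takes any given value with probability $O(2^{-r})$. The weight of $Z_2$ is within $3\sqrt r$ of $r/2$, so given $X$ and $Y$, it takes any given value with probability $O(\sqrt r\,2^{-r})$.

For the first leg, $\Pr[X_1X_2=u,\ X_3\in\tau]\le|\tau|/|T|$. Given $X$, the other endpoint equals $v$ with probability $O(\sqrt r\,4^{-r})=O(1/|\Omega|)$. The second leg is symmetric, with $Y$ in place of $X$. If $\Omega=\{0,1\}^{2r}$, we need a further factor $O(1/\sqrt r)$. We get it because, given $Y,X_1,X_3$, the value of $Z_2$ prescribes $|X_2|$. This proves (1). The same estimates give $\Pr[Z=z]=O(1/|T|)$ for every $z$.

For either leg, the possible pairs $(\tau,\Omega)$ describe disjoint subsets of $\mathcal A$, so $\sum|\tau||\Omega|=O(|T|)$. By (1), the route fails with probability $O(\varepsilon)$. Fix $\varepsilon$ so that this is at most $1/8$.

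A *resource* is a cell or a vertex of some $A_\tau$ or $B_\tau$. A successful route *uses* the vertices on its legs and the cells of $X$, $Y$, and $Z$. By (1) and Lemma 2, it uses a given vertex with probability $O(|\tau|\sqrt r/|T|)=O(L^2/|T|)$. The same bound holds for a cell.

*Step 2: Choosing routes.* Call a cell of $T$ *good* if a route with $X$ uniform in that cell fails with probability at most $1/4$. At least half of the cells are good, and they have at least $|T|/(2L)$ ports. Place the vertices of $F$ at distinct ports of good cells.

We use random intermediate destinations, following Valiant [19]. Independently for each edge of $F$, draw a uniform $Y\in T$ and two routes to $Y$, starting at uniform strings in the cells of the edge's endpoints. Condition on both routes succeeding, which has probability at least $1/2$.

At most $4L$ routes start in each of the $|T|/L^2$ cells. So the *load* of a resource, meaning the number of routes using it, has expectation
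$$O\big(L\cdot(|T|/L^2)\cdot(L^2/|T|)\big)=O(L).$$
The edges of $F$ contribute independently, and each contributes at most two. Therefore $\mathbb E[2^{\text{load}}]=2^{O(L)}$. There are $2^{O(r)}$ resources, so the sum of $2^{\text{load}}$ over all of them also has expectation $2^{O(L)}$.

The method of conditional expectations now finds routes with all loads $O(L)$. This takes time $2^{r^{O(1)}}$, since all outcomes of the procedure in Lemma 2 can be tabulated in that time.

*Step 3: Attaching legs to ports.* Assign each $X$ to the port of its vertex of $F$. Distribute the strings $Y$ and $Z$ in each cell evenly over its ports. Every port receives $O(1)$ of them.

Extend both ends of each leg to the projections of the assigned ports in its graph $A_\tau$ or $B_\tau$. First move the head away from position 1, and then move along a track. The first part visits $(u,h)$ only if the leg already used $(u,1)$. The second part visits a given vertex only if the route uses one particular cell. So every vertex still lies on $O(L)$ legs, and every leg has length $O(L)$.

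For a fixed graph $A_\tau$ or $B_\tau$, a port is determined by its projection, because its two coordinates $t$ agree. Hence every vertex is an end of $O(1)$ legs. Erase all loops from the legs.

*Step 4: Scheduling.* We use the theorem of Leighton, Maggs, and Rao [13]; see also [16, Section 4]. Suppose packets follow simple paths of length $O(L)$, with $O(L)$ paths per edge. Then they can be delivered in $O(L)$ time steps so that $O(1)$ packets wait at each edge at any time, not counting packets at their source or destination.

Our graphs have bounded degree and $O(1)$ ends per vertex. So, for some constant $K$, there is a schedule on the times $[KL]$ in which every vertex always holds $O(1)$ packets. Each graph has $O(r4^r)$ legs, and a leg's schedule is described by $O(L)$ bits. Exhaustive search finds such a schedule in time $2^{O(rL4^r)}$.

Map a packet at vertex $a$ and time $t$ to $(a,\lceil t/K\rceil)$ in the product with $P_L$. If both coordinates change in one step, change them one at a time. Join both ends of each leg to their ports along $P_L$. Every vertex of the product is visited $O(1)$ times, and each string lies in at most two embedded products. For each edge of $F$, its four legs concatenate to the required walk. ∎

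*Proof of Theorem 4.* Apply Lemma 5. Repeat the last edge of each walk back and forth at most twice, so that its length becomes $2\bmod3$. Every string is still visited $O(1)$ times.

By Lemma 4, we can label all edge traversals from a set $\mathcal J$ of constant size so that traversals with equal labels use distinct edges forming an induced matching. In particular, the traversals incident with one string have distinct labels. Divide these labels into *groups*. Two consecutive traversals of a walk form a group. The initial or final traversals of the walks belonging to one vertex of $F$ also form a group.

Consider the bipartite graph with a *terminal* for each $j\in\mathcal J$ and a *hub* $(B,\eta)$ for each nonempty $B\subseteq\mathcal J$ and $\eta\in\{0,1\}$. The hub is joined to the terminals in $B$. Let $K^*$ arise by subdividing every edge once. Then $K^*$ is an induced subgraph of $Q_a$ for a constant $a$: map original vertices to unit vectors, and subdivision vertices to the sum of their two neighbors.

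For each group $B$ at a string $x$, let $\eta$ be the parity of the rank of $x$. In the copy $\{x\}\times K^*$, select the subdivided star with center $(B,\eta)$. We check which edges of $G_{3r}\square K^*$ join selected vertices.

- Within one copy of $K^*$, the selected stars are disjoint and nonadjacent.
- Adjacent strings have different rank parities, so their copies share no selected hub or subdivision vertex.
- If adjacent strings both select terminal $j$, then the edge between them is a traversal labeled $j$, because that label forms an induced matching.

The selected vertices thus induce a subdivision of $F$. Each traversal becomes a path of length five between hubs, so each edge of $F$ becomes a path of length $5\cdot2\equiv1\pmod3$.

Finally, choose the largest even $r$ with $3r+2a\le n$. Encode each coordinate of $Q_a$ by a pair 01 or 10, put these pairs before the three blocks, and pad with leading zeros. This makes $G_{3r}\square Q_a$ an induced subgraph of $G_n$. It avoids the all-zero string and raises all weights by the same amount.

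Since $3r=n-O(1)$, the quantity $|\mathcal A|/L$ is $\Theta(2^n/n^{3/2})$ for the full cube and $\Theta(2^n/n^2)$ for the slice. Also, $rL4^r=O(2^{0.7n})$. ∎

## 5 Conclusion

Under the stated hypotheses, the fixed-parameter algorithm of Bulteau et al. can be improved to the exponents in Table 1 and no further. Three questions remain.

First, Theorem 2 uses doubly exponentially many voters. What is the optimal exponent for unrestricted elections with full-1 bundles if each order occurs at most once in $W$?

Second, our single-peaked Plurality algorithm requires a fixed radius $d$. Does the exponent grow when $d$ is part of the input?

Third, it would be interesting to obtain the corresponding table for deleting voters and for destructive control.
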